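# What Is a Specialist Worth Without an Oracle? Minimax Variance of Unbiased Prediction-Powered Gradients from Partial Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that is perfect on a fraction $\tau$ of $C$ classes is valuable for prediction-powered learning when an oracle says where it applies. We determine its value when this must be inferred from teacher outputs, which may be arbitrary on the other classes. We study the worst-case variance of unbiased gradient estimators built from $n$ labeled and $N\ge n$ unlabeled samples. The student is a softmax with bias parameters only; our estimators extend to softmax networks with bounded Jacobian.

If each confidence score depends only on its own teacher's output, the confidence-aware multi-teacher gradient has worst-case variance at least $(1-\tau)^2(1-1/C)^2/n$, for any number of teachers and unlabeled samples. If $r$ adaptively chosen teachers may be run on each unlabeled sample and $r\tau$ is below a small constant, the minimax variance over all teacher pools and unbiased estimators is
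$$\frac1n\exp\Big(-\Theta\big(1/C+r\tau\min\{r,\log(1+r\tau N/n)\}\big)\Big).$$
Finally, let the teachers' label sets grow, let $r\tau\to\theta\in(0,1)$, and let $N/n\to\infty$ subexponentially in $r$. Then the oracle rate $1/N$ is attainable if and only if $\theta>1/2$.

## 1 Introduction

Prediction-powered (PP) learning uses teacher predictions as control variates for stochastic gradients (Angelopoulos et al., 2023; Shoham et al., 2025). Anonymous (2026) extend it to teachers that know only some of the classes. Their CM-PP gradient weights each teacher by a confidence score, and their variance bound falls to order $1/(n+N)$ in the most favorable case.

Their analysis of partial teachers takes the quality of the confidence signal as given, and several of their experiments use an oracle that knows whether the true label is supported. The oracle matters. On SVHN they report 84% accuracy with it and at most 48% without it. This raises the question of *how much of the oracle's benefit any confidence rule can recover from the teachers themselves*.

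With the oracle, $\lceil1/\tau\rceil$ perfect specialists and one teacher call per sample reveal every label. Without it, a specialist's answer may be either the truth or a confident mistake on an unsupported class. Other teachers can expose the mistake, but each costs a forward pass.

**Our contributions.** All lower bounds concern unbiased estimators that learn about labels on unlabeled data only through teacher outputs, in the worst case over behavior on unsupported classes.

- **Limits of confidence weighting.** With scores computed from each teacher's own output, CM-PP removes only about a $2\tau$ fraction of the variance when there are many classes (Theorem 4.1). Linear combinations of signals that each involve $r$ teachers remove at most $100\tau r^2$ (Theorem 4.2).
- **Matching rates for adaptive calls.** We give a closed-form lower bound for every pool and every adaptive strategy (Theorem 5.2). For small $r\tau$, we determine the logarithm of the best variance reduction up to absolute constants, for all $N\ge n$ (Theorem 6.1).
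- **A threshold at half coverage.** In the limit described in the abstract, unlabeled data reduce variance by the factor $(N/n)^{\min\{1,\theta/(1-\theta)\}+o(1)}$ (Theorem 6.2).

## 2 Related Work

**Prediction-powered inference and incomplete data.** Cowen-Breen et al. (2026) allocate a budget among subsets of predictors and prove minimax optimality for a known covariance matrix. Berrett (2024), extending Bickel et al. (1991), expresses the efficiency bound for fixed observation patterns as a penalized ANOVA problem. Lemma 5.1(b) is a finite-sample form of that bound which allows adaptive observations. These results take the predictors and their law or covariance as given. We bound the optimum over all teacher designs and all laws.

**Combining specialists.** Ahn et al. (2020) study the same model of perfect specialists with arbitrary outputs elsewhere. They show that the label is always recoverable exactly when every pair of classes shares a classifier. Our main results concern $r\tau<1$, where the calls cannot certify any label but can still reduce variance.

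**Population recovery.** The exponent $\theta/(1-\theta)$ and its elbow at $1/2$ are known for estimating a distribution from strings with independent erasures (Dvir et al., 2012; Polyanskiy et al., 2017). We show that adaptive calls to any pool of specialists obey the same exponent, and we solve the resulting quadratic problem exactly. Laguerre polynomials appear in a related thinning problem in Jana et al. (2020).

**The polynomial method.** Theorem 4.2 adapts the composition with a promise-OR polynomial of Anshu et al. (2020) and the robust polynomials of Sherstov (2013). Our estimator places zeros as in Kahn et al. (1996) and trades degree against coefficient size, as studied for OR by Huang & Viola (2022).

## 3 Problem Setup

### 3.1 Teachers and Student

A *pool* consists of any number $K$ of nonempty label sets $S_1,\dots,S_K\subseteq[C]$ of size at most $k$, where $2\le k\le C$. Its coverage is $\tau=k/C$. On each input, teacher $j$ returns a class $f_j\in S_j$. Write $f=(f_1,\dots,f_K)\in\mathcal F=\prod_jS_j$.

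**Definition 3.1 (Perfect specialists).** A record $(y,f)$ is *consistent* if $f_j=y$ whenever $y\in S_j$. The set of all laws on consistent records is $\mathcal P$.

Our results also cover teachers that return probability vectors. The lower bounds use one-hot vectors, and the upper bounds use only the most probable class.

For cross-entropy, $\nabla\ell(w;x,y)=J(x)^\top(f_w(x)-e_y)$, where $f_w$ is the student's softmax output and $J$ is the Jacobian of its logits. Our reference student has bias parameters only. Then $J=I$ and $f_w$ is a known constant, so estimating the gradient means estimating $\pi=\mathbb E[e_y]$.

### 3.2 Estimators and Confidence Signals

There are $n$ labeled and $N$ unlabeled records, all i.i.d., and $R=N/n\ge1$. Estimators must be unbiased under every law, as CM-PP is. Variance means $\mathbb E\|\hat\pi-\pi\|^2$. The supervised estimator has worst-case variance $(1-1/C)/n$.

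**Definition 3.2 (Correction of order $r$).** A map $p:\mathcal F\to\mathbb R^C$ has *degree* at most $r$ if it is a sum of maps that each depend on at most $r$ teachers. The associated correction is
$$\hat\pi=\frac1n\sum_{i=1}^n\big(e_{y^i}-p(f^i)\big)+\frac1N\sum_{i=1}^Np(\tilde f^i).\tag{1}$$

CM-PP is the case $p(f)=\sum_j\lambda_jc_j(e_{f_j}-f_w)$. It has order one when the confidence $c_j$ is a function of teacher $j$'s output, such as its entropy or margin. Average pairwise agreement gives order two.

**Definition 3.3 ($r$-call estimator).** Such an estimator sees the labeled records in full and at most $r$ teacher outputs on each unlabeled record. Each call may depend on everything observed so far and on a random seed. Let
$$V^*=\inf_{\text{pools}}\ \inf_{r\text{-call }\hat\pi}\ \sup_{P\in\mathcal P}\operatorname{Var}_P(\hat\pi).$$

Throughout, $r\ge1$, and $c,A>0$ denote absolute constants.

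## 4 Limits of Output-Based Confidence

The bounds in this section hold for every $N$, even if all teachers are run on all samples and the correction is chosen with knowledge of the law.

**Theorem 4.1.** *For every pool there is a law in $\mathcal P$ with balanced classes under which every correction of order one has variance at least*
$$(1-\tau)^2(1-1/C)^2/n.$$
*For the pool of all $k$-subsets, a constant multiple of the vote counts achieves worst-case variance at most $(1-\tau)^2(1-1/C)^{-2}/n$ as $N\to\infty$.*

For large $C$, then, own-output confidence has essentially no worst-case advantage over uniform weights on the complete pool.

**Theorem 4.2.** *For every pool and every $r$, there is a law in $\mathcal P$ under which every $p$ of degree at most $r$ satisfies*
$$\mathbb E\|e_y-p(f)\|^2\ge1-100\tau r^2,\qquad\text{and, if }r\tau\le c,\quad\mathbb E\|e_y-p(f)\|^2\ge e^{-A\tau r^2}.$$
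*Both bounds also hold for $n$ times the variance of any correction of order $r$.*

**Effect of teacher interactions.** Removing a constant fraction of the variance requires order $\Omega(\tau^{-1/2})$. Theorem 6.1 shows that this order suffices for a suitable pool. Nonlinear rules such as plurality voting have high degree, so we next measure rules by the number of teachers they read.

## 5 Limits of Adaptive Teacher Calls

A *labeler* is a randomized decision tree that reads at most $r$ teachers and outputs a vector $\tilde y\in\mathbb R^C$, possibly with negative entries. Its mean $p(f)=\mathbb E[\tilde y\mid f]$ has degree at most $r$. Its *cost* on a record is
$$\|e_y-p(f)\|^2+R^{-1}\mathbb E[\|\tilde y\|^2\mid f].$$

**Lemma 5.1.** *Let $P$ be any law on $[C]\times\mathcal F$.*

*(a) A labeler of expected cost $v$ gives an unbiased $r$-call estimator with variance at most $v/n$. For any softmax student with $\|J\|\le\beta_Y$, it gives an unbiased gradient with variance at most $2\beta_Y^2\big(v/n+1/(n+N)\big)$.*

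*(b) For every unbiased $r$-call estimator there is a labeler such that*
$$n\operatorname{Var}_P(\hat\pi)\ge\mathbb E\|e_y-\pi-p(f)\|^2+R^{-1}\mathbb E\|\tilde y\|^2.$$

For $\theta\in(0,1]$, put $\nu=1/\theta-1$ and
$$\Psi(\theta,R)=\int_0^1\frac{dt}{1+\theta R\,t^{\nu}}.$$

**Theorem 5.2.** *For every pool there is a law in $\mathcal P$ with balanced classes under which, whenever $r\tau\le1$, every unbiased $r$-call estimator satisfies*
$$\operatorname{Var}(\hat\pi)\ge\Big(1-\frac8C\Big)\frac{\Psi(r\tau,R)}n.$$

The hard law is simple. All teachers share a random ranking of the classes, with the true label first, and each returns its highest-ranked supported class.

## 6 Minimax Rates

The two lower bounds account for the whole rate.

**Theorem 6.1.** *If $\theta=r\tau\le c$, then for all $N\ge n$,*
$$\log\frac1{nV^*}\asymp\frac1C+\theta\min\{r,\log(1+\theta R)\},$$
*with absolute constants. A pool of at most $6/\tau^2$ teachers attains this rate.*

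**Effect of unlabeled data.** For small $\tau$ and large $R$, the number of calls per sample needed to halve the variance is
$$\Theta\Big(\frac1{\tau\log R}+\frac1{\sqrt\tau}\Big).$$
Unlabeled data substitute for calls at a logarithmic rate, down to the square root of the number needed to certify a label.

**Theorem 6.2.** *Suppose $k\to\infty$, $r\tau\to\theta\in(0,1)$, $R\to\infty$ and $\log R=o(r)$. Then*
$$nV^*=R^{-\min\{1,\theta/(1-\theta)\}+o(1)}.$$
*If $\theta\le1/2$, then $NV^*\to\infty$. If $\theta>1/2$, then $V^*=\Theta_\theta(1/N)$, attained with $O_\theta(\tau^{-2})$ teachers.*

At $\theta=0.51$, almost half of the classes belong to no called teacher, and any of them could be the true label. The variance nevertheless has the order it would have if every sample were labeled.

## 7 Pool Size and Imperfect Teachers

The pool sizes above cannot be reduced in order if the variance is to fall by a constant factor. Part (a) below quantifies the pair obstruction of Ahn et al. (2020).

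**Proposition 7.1.** *(a) With $K$ teachers, every unbiased estimator has worst-case variance at least $(1-1/C-K\tau^2)/n$, for all $r$ and $N$.*

*(b) Enlarge $\mathcal P$ to allow $P(f_j\ne a\mid y=a)\le\eta$ for each $j$ and $a\in S_j$. In the regime of Theorem 6.2 with $\theta>1/2$, the minimax variance becomes $\Theta_\theta\big(1/N+\min\{1,\eta/\tau\}/n\big)$.*

## 8 Conclusions and Future Work

In the worst case, perfect specialists cannot supply their own confidence. Cross-checking recovers the oracle's benefit at the rates given above.

These are bounds on gradient variance, not on the convergence of arbitrary training algorithms. They do not cover routers that extract further label information from the input. The budget is per sample, and we claim no saving in total calls. Sharp constants in Theorem 6.1, and rates under benign behavior on unsupported classes, remain open.

## A Proof of Lemma 5.1

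**(a)** In (1), replace $p(\tilde f^i)$ by the labeler's output $\tilde y^i$. The estimator remains unbiased. The two sums are independent, so bounding variances by second moments gives $v/n$. For a general student, use
$$\frac1{n+N}\sum_{\text{all}}J^\top f_w-\Big[\frac1n\sum_{\text{labeled}}J^\top(e_y-p)+\frac1N\sum_{\text{unlabeled}}J^\top\tilde y\Big].$$
Its two parts have variances at most $\beta_Y^2/(n+N)$ and $\beta_Y^2v/n$.

**(b)** Fix the seed and every record except the $i$-th unlabeled one. The calls to that record form a decision tree $T_i$ of depth at most $r$, which is independent of the record. Let $T=T_I$ for a uniform index $I$. On $L^2(P;\mathbb R^C)$, let $\Pi_T$ be conditional expectation given the leaf of $T$, and put
$$\Pi=\mathbb E\,\Pi_T,\qquad\psi=(\mathrm{Id}+R\Pi)^{-1}(e_y-\pi).$$
Since $\Pi$ preserves means, $\mathbb E\psi=0$.

The labeler draws $T$ and outputs $R\,\Pi_T\psi$, with output zero at leaves of probability zero. Then $e_y-\pi-p=\psi$, and the right side of the claim equals
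$$v=\langle\psi,\psi\rangle+R\langle\psi,\Pi\psi\rangle=\langle\psi,e_y-\pi\rangle.$$

For small $\vartheta\in\mathbb R^C$, the measure $(1+\vartheta^\top\psi)\,dP$ is a probability law. Differentiate the unbiasedness identity at $\vartheta=0$ and take the trace:
$$\mathbb E\Big[(\hat\pi-\pi)^\top\sum_{\text{all records}}\psi\Big]=v.$$
We may replace the sum by its conditional expectation $S$ given all observations.

At each stage of the calls, the unlabeled records are conditionally independent, each conditioned on its own answers. Their conditional means of $\psi$ are martingales that start at zero. Each call changes only one of them, chosen predictably. Their final values $\Pi_{T_i}\psi$ are therefore orthogonal to one another and to the labeled terms. Hence
$$\mathbb E\|S\|^2=n\langle\psi,\psi\rangle+N\langle\psi,\Pi\psi\rangle=nv.$$
Cauchy–Schwarz gives $v^2\le nv\operatorname{Var}(\hat\pi)$. ∎

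## B Lower Bounds from a Shared Ranking

Let $a_0,a_1,\dots$ be i.i.d. uniform classes. Set $y=a_0$, and let $f_j$ be the first entry that lies in $S_j$. This *ranking law* is balanced and belongs to $\mathcal P$.

Call an entry *new* if it differs from all earlier entries. The *profile* of a random vector $Z\in\mathbb R^C$ is the sequence
$$u_i(Z)=\mathbb E\big[Z_{a_i}\mathbf 1\{a_i\text{ is new}\}\big].$$
Each class is new exactly once, so Jensen's inequality gives
$$\mathbb E\|Z\|^2\ge\|u(Z)\|_2^2.\tag{2}$$
The profile of $e_y$ is $u^\circ=(1,0,0,\dots)$. A constant vector has profile proportional to $z=((1-1/C)^i)_{i\ge0}$.

### B.1 Proof of Theorem 4.1

We may assume that every $|S_j|=k$. Otherwise enlarge $S_j$, and let the original teacher copy the enlarged teacher's answer when it is supported and return a fixed supported class when it is not.

Consider the profile of a term $g(f_j)$. A class $a\notin S_j$ contributes a multiple of $z$, because its first position is independent of $f_j$. For $a\in S_j$, condition on $a_i=a$. With probability $(1-\tau)^i$, this entry is new and $f_j=a$. With probability $(1-1/C)^i-(1-\tau)^i$, it is new and $f_j$ is uniform on $S_j\setminus\{a\}$.

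The profile of any degree-one map thus lies in the span of $(\alpha_1^i)$ and $(\alpha_2^i)$, where $\alpha_1=1-\tau$ and $\alpha_2=1-1/C$. The Taylor coefficients of
$$\prod_{l=1}^2\frac{\alpha_l-\zeta}{1-\alpha_l\zeta}$$
form a unit vector in $\ell_2$, since this function has modulus one on the unit circle. That vector is orthogonal to the span, and its first entry is $\alpha_1\alpha_2$. By (2), $\mathbb E\|e_y-p\|^2\ge\alpha_1^2\alpha_2^2$. Adding a constant preserves degree, so the same bound holds for $\operatorname{Var}(e_y-p)$. The variance of (1) is at least $\operatorname{Var}(e_y-p)/n$.

For the upper bound, let $W_a$ be the fraction of teachers containing $a$ that return $a$. Then $W_y=1$. Put $\alpha=(C-k)/(C-1)$. Counting the teachers that meet a given set of $t$ classes shows that their values $W_a$ sum to at most
$$\sum_{i<t}\binom{C-1-i}{k-1}\Big/\binom{C-1}{k-1}\le\sum_{i<t}\alpha^i.$$
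Weak majorization gives $\|W\|^2\le1/(1-\alpha^2)$. Hence $p=(1-\alpha^2)W$ satisfies $\|e_y-p\|^2\le\alpha^2$. ∎

### B.2 An Exactly Solvable Thinning Problem

Define $(B_\theta\gamma)_i=\theta\sum_{s\le i}\binom is\theta^s(1-\theta)^{i-s}\gamma_s$.

**Lemma B.1.** *For every real $\kappa$,*
$$\min_{\gamma\in\ell_2}\Big\{\|u^\circ-\kappa z-B_\theta\gamma\|_2^2+\frac{\|\gamma\|_2^2}R\Big\}=\int_0^1\frac{(1-\kappa Ct^{C-1})^2}{1+\theta Rt^\nu}\,dt.$$

*Proof.* Let $L_i$ be the Laguerre polynomials. The functions $\varphi_i(t)=L_i(-\log t)$ form an orthonormal basis of $L^2(0,1)$, with $\varphi_0=1$. The multiplication formula and generating function of the $L_i$ give
$$\varphi_i(t^\theta)=\sum_s\binom is\theta^s(1-\theta)^{i-s}\varphi_s(t),\qquad\sum_iz_i\varphi_i(t)=Ct^{C-1}.$$
Put $G=\sum_s\gamma_s\varphi_s$ and $H(t)=t^\nu G(t^{1/\theta})$. A change of variables gives
$$(B_\theta\gamma)_i=\theta\int_0^1G(t)\varphi_i(t^\theta)\,dt=\int_0^1H\varphi_i\,dt,\qquad\|\gamma\|_2^2=\int_0^1\frac{H^2}{\theta t^\nu}\,dt.$$
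By Parseval's identity, the objective is
$$\int_0^1\Big[(1-\kappa Ct^{C-1}-H)^2+\frac{H^2}{\theta Rt^\nu}\Big]dt.$$
Minimize over $H(t)$ pointwise. The minimizer has a finite penalty term, so it corresponds to some $\gamma\in\ell_2$. ∎

### B.3 Proof of Theorem 5.2

Apply Lemma 5.1(b) to the ranking law, and let $\theta=r\tau$. Let $U$ be the union of the label sets that the labeler calls, padded by a fixed rule to exactly $rk=\theta C$ classes. Let $b_0,b_1,\dots$ be the subsequence of $(a_i)$ that lies in $U$, and put
$$\gamma_s=\mathbb E\big[\tilde y_{b_s}\mathbf 1\{b_s\text{ is new}\}\big].$$
As in (2), $\|\gamma\|_2^2\le\mathbb E\|\tilde y\|^2$.

Fix the tree and a set $U_0$ of size $rk$. The vector $\tilde y\mathbf 1\{U=U_0\}$ is determined by the subsequence lying in $U_0$. That subsequence is independent of its positions and of all other entries.

Position $i$ holds element $s$ of the subsequence with probability $\theta\binom is\theta^s(1-\theta)^{i-s}$. A class outside $U_0$ first appears at position $i$ with probability $z_i/C$. Summing over $U_0$ and averaging over trees gives
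$$u(\pi+p)=u(\pi+\tilde y)=B_\theta\gamma+\kappa z$$
for some $\kappa$.

Write $\omega(t)=1/(1+\theta Rt^\nu)$. By (2) and Lemma B.1, after minimizing over $\kappa$,
$$n\operatorname{Var}(\hat\pi)\ge\Psi-\frac{\big(\int_0^1t^{C-1}\omega\,dt\big)^2}{\int_0^1t^{2C-2}\omega\,dt}.$$
We have $\omega(1)\le\omega(t)\le\omega(1)t^{-\nu}$ and $\nu\le C/2$. The subtracted term is therefore at most $\omega(1)(2C-1)/(C-\nu)^2\le8\Psi/C$. ∎

## C Proof of Theorem 4.2

By the minimax theorem and the last step of the lower bound in B.1, it suffices to bound
$$v=\max_{(y,f)\text{ consistent}}\|e_y-p(f)\|^2$$
for each $p$ of degree at most $r$. Let $B=\max_{f\in\mathcal F}\|p(f)\|$. This maximum includes outputs that are consistent with no label.

We use the inequalities of the Markov brothers and Bernstein for a polynomial $Q$ of degree at most $d$:

- If $|Q|\le1$ on $[0,1]$, then $|Q'(0)|\le2d^2$, and the absolute values of its coefficients sum to at most $6^d$.
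- If $|Q|\le1$ on $[-1,1]$, then $|Q'(0)|\le d$.

### C.1 The First Bound

Let $f$ attain $B$. Form $f^{\uparrow a}$ by making every teacher that supports $a$ return $a$. The record $(a,f^{\uparrow a})$ is consistent.

Let $d\le3\sqrt k$ be the least odd integer that is at least $\frac\pi2\sqrt k$. With $T_d$ the Chebyshev polynomial, define
$$\chi(i)=T_d\big(\sqrt i\,\sin\tfrac\pi{2d}\big)^2.$$
This is a polynomial of degree $d$ in $i$. It satisfies $\chi(0)=0$, $\chi(1)=1$, and $0\le\chi\le1$ on $[0,k]$.

Let $x\in\{0,1\}^C$ mark a set of classes, and let $i_j$ count the marked classes in $S_j$. Independently for each $j$, with probability $\chi(i_j)$ replace $f_j$ by a uniform marked class of $S_j$. Let $q(x)$ be the expected value of $p$ on the result.

Each replacement probability $x_a\chi(i_j)/i_j$ is a polynomial of degree at most $d$. So $q$ has degree at most $D=rd$, and
$$\|q(x)\|\le B,\qquad q(0)=p(f),\qquad q(e_a)=p(f^{\uparrow a}).$$

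Now mark each class independently with probability $t$. The polynomial $\mathbb E_tq(x)$ has derivative $\sum_a(q(e_a)-q(0))$ at zero. Markov's inequality, applied in every direction, gives
$$\Big\|\frac1C\sum_ap(f^{\uparrow a})\Big\|\ge B\Big(1-\frac{2D^2}C\Big).$$
The polynomial $H(t)=\mathbb E_t[x^\top q(x)]$ has degree at most $D+1$ and satisfies $|H(t)|\le B\sqrt{Ct}$. Bernstein's inequality for $H(s^2)/s$ gives
$$\sum_ap_a(f^{\uparrow a})=H'(0)\le(2D+1)B\sqrt C.$$

We may assume $\tau r^2\le1/100$. Then $2D^2/C\le0.18$. Since $D\ge3$, we also have $(2D+1)^2/C\le49\tau r^2$. Averaging $\|e_a-p(f^{\uparrow a})\|^2\le v$ over $a$, and then minimizing over $B$, yields
$$v\ge1-14r\sqrt\tau\,B+0.82^2B^2\ge1-100\tau r^2.$$
This also proves the second bound when $\tau r^2\le1/200$.

### C.2 The Second Bound

For $f\in\mathcal F$ and $x\in\{0,1\}^C$, let $f[x]_j$ be the smallest marked class of $S_j$, or $f_j$ if there is none. If $x\ne0$, then $f[x]$ is consistent with the smallest marked class.

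We use three published facts:

1. A quantum algorithm finds a minimum of $k$ items with probability at least $1/2$ using $O(\sqrt k)$ queries (Dürr & Høyer, 1996).
2. The output probabilities of a $T$-query quantum algorithm are polynomials of degree at most $2T$ in its Boolean input (Beals et al., 2001).
3. For $2^{-m}\le\delta\le1/3$, a polynomial within $\delta$ of $\mathbf 1\{x=0\}$ on $\{0,1\}^m$ has degree $\Omega(\sqrt{m\log(1/\delta)})$ (Buhrman et al., 1999).

**Lemma C.1.** *If $g:\mathcal F\to[-1,1]$ has degree at most $r$, then $x\mapsto g(f[x])$ is within $e^{-r}$ of a polynomial of degree $O(r\sqrt k)$.*

*Proof.* Extend $g$ to tuples $X=(X_j)$ of probability vectors by taking expectations under the product law. This is a polynomial of degree at most $r$ on the affine space where each $X_j$ sums to one. Allow complex arguments, and put $X^0_j=e_{f_j}$.

We first claim that
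$$\max_j\|X_j-X_j^0\|_1\le10\quad\Longrightarrow\quad|g(X)|\le240^{4r}.\tag{3}$$
Split the coefficients in $X_j-X^0_j=\sum_{a\ne f_j}X_{j,a}(e_a-e_{f_j})$ into positive and negative real and imaginary parts. This writes $X=X^0+40\sum_{l=0}^3\mathrm i^lY^l$, where $X^0+\sum_lt_lY^l$ consists of probability vectors for all $t\in[0,1]^4$. There $|g|\le1$. Applying the coefficient bound in each of the four variables proves (3).

For $l\ge1$, repeat minimum finding $2l$ times and keep the best answer. This computes $f[x]_j$ with error at most $4^{-l}$. Its output law $X_j^l(x)$ has degree $O(l\sqrt k)$, and $\|X_j^l-X_j^{l-1}\|_1\le10\cdot4^{-l}$. Define
$$X(\zeta)=X^0+\sum_{l\ge1}\zeta^l(X^l-X^{l-1}),\qquad g(X(\zeta))=\sum_{s\ge0}q_s(x)\zeta^s.$$
Then $g(X(1))=g(f[x])$, and $q_s$ has degree $O(s\sqrt k)$. Bound (3) applies for $|\zeta|\le2$, so Cauchy's estimate gives $|q_s|\le240^{4r}2^{-s}$. Truncating at $s=34r$ leaves an error below $e^{-r}$. ∎

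Suppose $\tau r^2\ge1/200$, and put $\delta=e^{-A_1\tau r^2}$. Choose the constant $A_1$ so large that $\delta\le1/3$ and, by Fact 3, no polynomial of the degree in Lemma C.1 is within $\delta$ of $\mathbf 1\{x=0\}$ on $C-1$ variables. Choose $c\le\min\{1,1/(5A_1)\}$. Then $e^{-r}\le\delta^5$ and $\delta\ge2^{-(C-1)}$, as Fact 3 requires.

Assume for contradiction that $\sqrt v\le\delta/2$.

First, $B\le4/\delta$. Otherwise, take $f$ attaining $B$ and $g=p(f)^\top p/B^2$. Then $g(f)=1$, while $|g(f[x])|\le2/B<\delta/2$ for $x\ne0$. Lemma C.1 gives a forbidden polynomial.

Next, take $f$ consistent with class $C$, and fix $x_C=0$. Then $p_C(f[x])$ is within $\delta/2$ of $\mathbf 1\{x=0\}$. Apply Lemma C.1 to $p_C/B$ and multiply by $B$. The total error is at most $\delta/2+4\delta^4\le\delta$, which is again forbidden.

Thus $v>\delta^2/4\ge\delta^4$. ∎

## D Proofs of the Minimax Rates

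### D.1 Lower Bounds

Jensen's inequality and $\int_0^1t^\nu dt=\theta$ give $\Psi\ge1/(1+\theta^2R)$. When $\theta R\ge1$, restrict the integral to $t\le(\theta R)^{-1/\nu}$ and rescale before applying Jensen. Together these give
$$\Psi(\theta,R)\ge\frac{\max\{1,\theta R\}^{-\theta/(1-\theta)}}{1+\theta\min\{1,\theta R\}}.\tag{4}$$

If $r\tau\le c\le1/8$, then $C\ge16$. Theorem 5.2 and (4) give $\log(1/(nV^*))\lesssim1/C+\theta\log(1+\theta R)$. Lemma 5.1(b) and Theorem 4.2 give $\log(1/(nV^*))\le A\theta r$. This proves one direction of Theorem 6.1.

For Theorem 6.2, the lower bounds follow from (4) and $\Psi\ge1/(1+\theta R)$. If $\theta\le1/2$, then $\int_0^1t^{-\nu}dt=\infty$, so Fatou's lemma gives $R\,\Psi(r\tau,R)\to\infty$.

### D.2 Nominating a Class

Partition the classes into $m+1=\lceil C/\lfloor k/2\rfloor\rceil$ groups of size at most $k/2$. Use one teacher for each pair of groups. Then $1/\tau\le m\le3/\tau$ and $K\le6/\tau^2$.

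Choose $r_0+1$ distinct groups at random. Call the teacher for the first two. Then repeatedly call the teacher for the current winner's group and the next group. The last winner is the *nominee*.

Put $\theta_0=(r_0+1)/(m+1)$, and write the probability of nominating $a$ as $\theta_0\mu_a$. The true class is nominated whenever its group is chosen. On a consistent record, therefore,
$$\mu_y=1,\qquad0\le\mu_a\le1,\qquad\sum_a\mu_a=1/\theta_0.$$

Further calls produce a scalar $\xi$, with mean $\bar\xi_a$ when the nominee is $a$. The labeler outputs $\lambda\xi e_a/\theta_0$, so $p_a=\lambda\mu_a\bar\xi_a$. Suppose that every consistent record satisfies $\bar\xi_y=1$ and
$$\sum_{a\ne y}\mu_a\bar\xi_a^{\,2}+\frac{\max\xi^2}{R\theta_0^2}\le\mathcal E.\tag{5}$$
Then the cost is at most $(1-\lambda)^2+\lambda^2\mathcal E$. Taking $\lambda=1/(1+\mathcal E)$ gives $\log(1/(nV^*))\ge\log(1+1/\mathcal E)$.

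### D.3 Upper Bound in Theorem 6.1

The supervised estimator supplies the term $1/C$, so it suffices to obtain the other term.

If $\min\{r,\log(1+\theta R)\}\le20$, take $r_0=r$ and $\xi=1$. Then $1/\mathcal E\gtrsim\theta\min\{1,\theta R\}$, which suffices.

Otherwise take $r_0=\lfloor r/2\rfloor$, so that $\theta_0\ge\theta/8$, and set
$$L=\Big\lfloor\min\Big\{\frac r2,\frac{\log(\theta R)}{10}\Big\}\Big\rfloor,\quad b=\Big\lfloor\frac r{2L}\Big\rfloor,\quad\Lambda=\frac{bL^2}m,\quad s=\Big\lceil\frac\Lambda{100}\Big\rceil,\quad d=\Big\lfloor\frac Ls\Big\rfloor.$$
Here $\Lambda\asymp\theta L$ has the order of the desired rate. Also $bL\le m$, $\Lambda\le L$, and $d\ge L/(2s)$.

**Few classes are rarely rejected.** Let $\rho_a$ count the teachers that support $a$ but do not return it. Then $\rho_y=0$, and $\rho_a\ge1$ for $a\ne y$.

Suppose that $t$ classes have $\rho_a\le i<m/2$. They lie in distinct groups, since classes in one group share all $m$ of their teachers. Each pair has its own teacher, which rejects at least one member. Hence $\binom t2\le ti$, so $t\le2i+1$. At most $2i$ of these classes are wrong.

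**The verification polynomial.** Put $x_i=(1-i/m)^b$, so that $1-x_i\ge\frac12\min\{1,ib/m\}$. Define a polynomial $F$ of degree $d-1$ by
$$F(\cos^2\alpha)=\frac{\sin^2(d\alpha)}{d^2\sin^2\alpha}.$$
Then $F(1)=1$, and $0\le F(x)\le\min\{1,1/(d^2(1-x))\}$ on $[0,1]$. Let
$$h(x)=F(x)\prod_{i=1}^{s-1}\Big(F(x)\frac{x-x_i}{1-x_i}\Big).$$
It has degree less than $L$, and $h(1)=1$.

If $s\ge2$, then $\Lambda\ge50s$. For $x\le x_i$, the $i$-th factor of the product has modulus at most
$$\frac1{d^2(1-x_i)}\le\frac{8s^2}{i\Lambda}\le\frac{0.16\,s}i.$$
For $x\ge x_i$, its modulus is at most one. Since $\prod_{i<s}(s/i)\le e^{s-1}$ and $h$ vanishes at $x_1,\dots,x_{s-1}$, we obtain
$$\sup_{[0,1]}|h|\le e^L,\qquad|h(x_i)|\le2^{1-s}F(x_i)\quad(i\ge1).$$

Call $bL$ independent uniform teachers that support the nominee. Writing $h(x)=\sum_th_tx^t$, set
$$\xi=\sum_th_t\mathbf 1\{\text{the first }bt\text{ calls return the nominee}\}.$$
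Then $\bar\xi_a=h(x_{\rho_a})$. The coefficient bound of Appendix C gives $|\xi|\le(6e)^L$.

**The cost.** Since $\theta R\ge e^{10L}$, the second term of (5) is $O(e^{-4L}/\theta)=O(e^{-\Lambda}/\Lambda)$. For the first term, use
$$F(x_i)\le8s^2\Big(\min\Big\{1,\frac1{i\Lambda}\Big\}+\frac1{L^2}\Big).$$
When $i\ge m/2$, the bracket is at most $3/L^2$. Among wrong classes with $\rho_a<m/2$, the $t$-th smallest count is at least $t/2$. Therefore
$$\sum_{a\ne y}\mu_a\bar\xi_a^{\,2}\lesssim s^44^{-s}\Big[\sum_{t\ge1}\min\Big\{1,\frac4{t^2\Lambda^2}\Big\}+\frac1{\theta_0L^4}\Big]\lesssim\frac{2^{-\Lambda/100}}\Lambda.$$
Thus $1/\mathcal E\gtrsim\Lambda2^{\Lambda/100}$, and $\log(1+1/\mathcal E)\gtrsim\Lambda$. ∎

### D.4 Upper Bound in Theorem 6.2

Fix $0<\theta'<\theta$, and choose $\delta\in(0,1/4)$ with $\theta'(1+2\delta)<\theta-2\delta$.

Enlarge the pool of D.2 as follows. Partition $[C]$ into $O(1/(\delta\tau))$ blocks of size at most $\lceil\delta k\rceil$. For each block, partition its complement into as few parts of size at most $k-\lceil\delta k\rceil$ as possible. Add one teacher for the union of the block with each part. Eventually each block has at most $(1+2\delta)/\tau$ teachers.

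On a consistent record, a class is returned by all teachers of its block exactly when it is the true label.

Nominate with $r_0=\lceil\delta/\tau\rceil$ calls, so that $\theta_0\ge\delta/4$. Select each teacher of the nominee's block independently with probability $\theta'$. If this exceeds the remaining budget, set $\xi=0$. By Hoeffding's inequality, this has probability $e^{-\Omega(r)}$.

Otherwise call the selected teachers, let $s$ count those that reject the nominee, and set $\xi=\theta'\gamma_s$. Here $\gamma$ is the minimizer in Lemma B.1 for $\theta'$ and $\kappa=0$.

Write $\Psi'=\Psi(\theta',R)$. The lemma gives $\xi^2\le R\Psi'$ and $\|u^\circ-B_{\theta'}\gamma\|_\infty\le\sqrt{\Psi'}$. Without truncation, $\bar\xi_a$ would be $(B_{\theta'}\gamma)_i$, where $i$ counts all teachers of the block that reject $a$. Since $\log R=o(r)$, eventually
$$|\bar\xi_a-\mathbf 1\{a=y\}|\le2\sqrt{\Psi'}.$$
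With $\lambda=1$, the cost is at most $(4/\theta_0+1/\theta_0^2)\Psi'=O_\delta(\Psi')$.

Finally, bound the integrand of $\Psi'$ by $\min\{1,1/(\theta'Rt^{1/\theta'-1})\}$. For $\theta'<1/2$, this gives $\Psi'=O(R^{-\theta'/(1-\theta')})$. For $\theta'>1/2$, it gives $\Psi'\le1/((2\theta'-1)R)$. Let $\theta'\uparrow\theta$ if $\theta\le1/2$, and fix $\theta'\in(1/2,\theta)$ otherwise. ∎

## E Proof of Proposition 7.1

**(a)** Join two classes if some teacher supports both. This graph has average degree at most $Kk^2/C$. By Turán's theorem, it has an independent set $I$ with $1/|I|\le1/C+K\tau^2$. A single output vector $f$ is consistent with every class in $I$. Keep $f$ fixed and draw $y$ uniformly from $I$. Lemma 5.1(b) gives $n\operatorname{Var}(\hat\pi)\ge1-1/|I|$.

**(b)** In the pool of D.4, each class belongs to $O_\theta(1/\tau)$ teachers. A record is therefore inconsistent with probability $O_\theta(\min\{1,\eta/\tau\})$. On every record, $|\bar\xi_a|\le3$, $\mu_a\le1$ and $\sum_a\mu_a=1/\theta_0$, so the cost is $O_\theta(1)$. This proves the upper bound.

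The lower bound of order $1/N$ follows from Theorem 6.2. For the other term, let $\varepsilon=\min\{1,\eta/\tau\}$. In the ranking law, replace the label by the second distinct class with probability $\varepsilon/2$. Each teacher then errs on a supported class with probability at most $\varepsilon\tau/2\le\eta$. Given the ranking, $e_y$ has variance $\varepsilon(1-\varepsilon/2)\ge\varepsilon/2$. Lemma 5.1(b) gives $n\operatorname{Var}(\hat\pi)\ge\varepsilon/2$. ∎
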